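# Optimal honest confidence sets for partially linear quasi-likelihood models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study confidence sets for the regression parameter of a partially linear quasi-likelihood model whose coverage is uniform over all measurable nonparametric components with a given bound. Apart from boundedness and moment conditions, we assume known lower bounds for the conditional law of the linear covariates and for the conditional variance of the outcome. Such sets can shrink to a point when the variance bound is the true variance and the second moment is a strictly convex function of the mean. Under regularity conditions on the true law, their optimal size is of order $n^{-1/4}$. We find the exact information bound and attain it by a spline-based procedure. For the log-linear quasi-Poisson model with unknown dispersion, we find a sharp threshold in the regression parameter. Below it nearby values cannot be excluded, and above it they are excluded at rate $n^{-1/4}$.

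**Keywords** B-spline · Honest confidence set · Information bound · Overdispersion · Quasi-likelihood model · Unmeasured confounding

## 1 Introduction

Quasi-likelihood (Wedderburn 1974) replaces a distributional model by a mean and a variance. Its partially linear form is

$$E(y|x,z)=\mu=F(x^\top\beta+\psi(z)),\qquad \mathrm{Var}(y|x,z)=\sigma^2V(\mu).$$

Asymptotically normal estimators of $\beta$ have been built from kernels (Severini and Staniswalis 1994), penalties (Mammen and van de Geer 1997) and B-splines (Lu 2017). In this theory the smoothness of $\psi$ makes the Wald interval valid, and a correct variance function makes it short. The analyst does not know, however, whether the fitted spline has captured $\psi$. We ask what can be learned about $\beta$ when coverage may not depend on that.

Later work has weakened the conditions for root-$n$ inference (Robins et al. 2008; Gu et al. 2026), but still requires that a nuisance function can be approximated at a given rate. Without such a requirement the known results are negative. Robins and Ritov (1997) and Shah and Peters (2020) show that adjustment for a continuous covariate leaves no useful uniformly valid inference. Low (1997) and Armstrong and Kolesár (2018) show that intervals valid over a large convex class cannot become much shorter at smooth functions.

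A variance function changes this. Put $M(\mu)=\mu^2+\sigma^2V(\mu)$ and

$$S(m)=y^2-M(m)-M'(m)(y-m),\qquad D(\mu,m)=M(\mu)-M(m)-M'(m)(\mu-m).$$

For any fitted value $m=m(x,z)$,

$$E[S(m)|x,z]=D(\mu,m)+\{\mathrm{Var}(y|x,z)-\sigma^2V(\mu)\}.\tag{1}$$

If $M$ is convex and the outcome is not underdispersed, both terms are nonnegative. The absence of overdispersion then certifies the fit, whatever $\psi$ may be.

We develop this observation into an optimality theory, under a positivity condition on $x$ with a known constant. First, we construct confidence sets whose coverage needs no smoothness and survives overdispersion and unmeasured covariates. They shrink to a point if the variance is correct and $M$ is strictly convex, and neither requirement can be dropped. Second, at regular laws the optimal size is of order $n^{-1/4}$, and the usual quadratic information form is replaced by an explicit quartic form. Our procedure attains this bound when the true $\psi$ has Hölder exponent above $1/2$. Knowing the exponential family of the outcome would not improve it. Finally, in the log-linear quasi-Poisson model the dispersion need not be known, provided that $-\beta$ lies outside an explicit convex set.

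Several ingredients have precedents. A known noise level yields honest confidence balls of radius $n^{-1/4}$ for a regression function (Li 1989; Baraud 2004; Robins and van der Vaart 2006). The statistic $S$ is the classical score for neglected heterogeneity (Cox 1983; Chesher 1984). Oster (2019) and Cinelli and Hazlett (2020) bound omitted-variable bias by explained variation, and Lewbel (2012) obtains identification from heteroscedasticity under different restrictions. Dual bounds that remain valid with wrong nuisance estimates appear in Ji et al. (2023) and Dorn et al. (2025). To our knowledge, the information bound, its attainment and the threshold for unknown dispersion are new.

Section 2 describes the model and the confidence sets, and Sect. 3 gives their asymptotic properties. Section 4 treats unknown dispersion. An example is worked out in Sect. 5, and Sect. 6 contains the proofs.

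## 2 Spline-based confidence sets

### 2.1 Models

We observe $n$ independent copies of $(y,x,z)$, with $x\in\mathcal X\subset\mathbb R^d$ and $z\in[0,1]$. Fix constants $L,K>0$, $\sigma^2\ge0$ and $0<\varepsilon<1$, and a probability measure $\nu$ on $\mathcal X$. For $b\in\Theta\subset\mathbb R^d$, let $\mathcal P(b)$ consist of the laws such that, for some measurable $\psi$ with values in $[-L,L]$, almost surely

$$E(y|x,z)=\mu=F(x^\top b+\psi(z)),\quad \mathrm{Var}(y|x,z)\ge\sigma^2V(\mu),\quad E(y^6|x,z)\le K,\tag{2}$$

$$\Pr(x\in\cdot\,|z)\ge\varepsilon\nu(\cdot).\tag{3}$$

For counts, (2) may say that the variance is at least the Poisson variance. For binary $x$ and uniform $\nu$, (3) says that $\Pr(x=1|z)$ lies in $[\varepsilon/2,1-\varepsilon/2]$.

Let $\mathcal P^+(b)$ be the larger set of laws of $(y,x,z)$ for which (2) and (3) hold with $(z,z')$ in place of $z$. Here $z'$ is an unobserved covariate, which we may take to be uniform on $[0,1]$ and independent of $z$.

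Fix $0<\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of confidence sets $\mathcal C_n$ is *honest* if

$$\liminf_{n\to\infty}\ \inf_{b\in\Theta}\ \inf_{P\in\mathcal P(b)}P(b\in\mathcal C_n)\ge1-\alpha.\tag{4}$$

Coverage in (4) is not conditional on the covariates.

By (3), the law of $x$ given $z$ is $\varepsilon\nu+(1-\varepsilon)G_z$ for a probability measure $G_z$. Thus $x$ can be generated by drawing a latent $s$ from $G_z$, setting $x=s$ with probability $1-\varepsilon$, and otherwise drawing $x$ from $\nu$. The operator $Tk=E[k(x,z)|s,z]$ and its inverse are

$$Tk=(1-\varepsilon)k+\varepsilon\int k\,d\nu,\qquad T^{-1}k=\frac{k-\varepsilon\int k\,d\nu}{1-\varepsilon}.$$

They do not depend on the unknown law, and

$$E(k|z)=\int Tk\,dG_z.\tag{5}$$

Suppose that $x$ has a conditional $\nu$-density $p(x|z)>\varepsilon$, and put $r=\varepsilon/p$. By Bayes' formula, the operator $Rk=E[k(s,z)|x,z]$ and its inverse are

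$$Rk=(1-r)k+r\int k\,dG_z,\qquad R^{-1}k=\frac{k-rE(k|z)}{1-r}.\tag{6}$$

For $h\in\mathbb R^d$, let $g_h=-R^{-1}(x^\top h)$, so that $E[x^\top h+g_h(s,z)|x,z]=0$. In words, a hidden term $g_h(s,z)$ cancels on average a change $h$ in the regression parameter. It leaves behind the variance

$$\tau_h^2(x,z)=\mathrm{Var}\{g_h(s,z)|x,z\}=r\left\{\frac{\ell_h^2}{1-r}+\frac1{1-\varepsilon}E\Big(\frac{\ell_h^2}{1-r}\Big|z\Big)\right\},\tag{7}$$

where $\ell_h=\{x-E(x|z)\}^\top h$.

### 2.2 Computation of the confidence sets

Reserve $n_0=\lceil n/\log n\rceil$ observations as a pilot sample. Let $\mathbb P_n$ be the empirical measure of the other $n_1=n-n_0$, and define

$$Z_n(\phi)=\frac{\sqrt{n_1}\,\mathbb P_n\phi}{\{\mathbb P_n\phi^2-(\mathbb P_n\phi)^2+1/\log n\}^{1/2}}.$$

Fix a small constant $\delta>0$.

*Step 1* From the pilot sample compute $\hat\beta\in\Theta$ and $\hat\psi$ with values in $[-L,L]$. Put

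$$\hat\mu=F(x^\top\hat\beta+\hat\psi),\quad\hat\Delta=F'(x^\top\hat\beta+\hat\psi),\quad \hat w=M''(\hat\mu)\hat\Delta^2/2,\quad\hat S=S(\hat\mu).$$

Also compute a conditional $\nu$-density $\hat p$ with values in $[\varepsilon+\delta,1/\delta]$, and an estimate $\hat\kappa$ of $E[S(\mu)^2|x,z]$ with values in $[\delta,1/\delta]$. Define $\hat R$, $\hat g_h$ and $\hat\tau_h$ by using $\hat p$ in (6) and (7).

*Step 2* Define the basic set $\mathcal C_n^0=\{b\in\Theta:Z_n(\phi_b^0)\ge-z_\alpha\}$, where

$$\phi_b^0=\hat S-\varepsilon\min_{|u|\le L}\int D\{F(x^\top b+u),\hat\mu(x,z)\}\,d\nu(x).\tag{8}$$

*Step 3* Write $t=b-\hat\beta=\|t\|e$ with $\|e\|=1$. Put

$$a=\hat w^2\hat\tau_e^2/\hat\kappa,\qquad\lambda=-2a\,x^\top t-2T^{-1}(\hat g_t\,Ta),$$

$$H_u=\frac a{\hat w}D\{F(x^\top b+u),\hat\mu\}+\frac\lambda{\hat\Delta}\{F(x^\top b+u)-\hat\mu\},\qquad H_*=\min_{|u|\le L}TH_u,$$

where the minimum is pointwise in $(s,z)$. Let

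$$\phi_b=\frac a{\hat w}\hat S+\frac\lambda{\hat\Delta}(y-\hat\mu)-T^{-1}H_*.\tag{9}$$

The refined set is

$$\mathcal C_n^*=\{b\in\Theta:Z_n(\phi_b)\ge-z_\alpha,\ Z_n(\phi_b^0)\ge-\log n\}.$$

**Remark 1** These sets can be empty. Adding a ball of radius $n^{-1/3}$ about $\hat\beta$ removes this feature, and affects neither their honesty nor their limiting size.

### 2.3 Knot selection

Any pilot estimator gives correct coverage. We use the estimator of Lu (2017), with bounded coefficients. Thus $(\hat\beta,\hat\psi)$ maximizes

$$\sum_{i=1}^{n_0}\int_{y_i}^{F(x_i^\top\beta+\psi(z_i))}\frac{y_i-m}{V(m)}\,dm$$

over $\beta\in\Theta$ and over cubic splines $\psi$ whose B-spline coefficients lie in $[-L,L]$. We take $q_n=\lceil n^{1/2}/(\log n)^2\rceil$ equally spaced knots. At a law $P_0$ with parameters $(\beta_0,\psi_0)$, write

$$\rho_n=\|\hat\beta-\beta_0\|+\|\hat\psi-\psi_0\|_2,$$

where $\|\cdot\|_2$ is the $L_2(P_0)$-norm. By Lemma 1, $\rho_n=o_p(1)$ for every $\psi_0$, and $\rho_n=o_p(n^{-1/4})$ if $\psi_0$ has Hölder exponent above $1/2$.

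## 3 Asymptotic properties of the confidence sets

### 3.1 Assumptions

The first three conditions concern the model.

- C1. $\mathcal X$ is bounded, $\nu$ has a nonsingular covariance matrix, and $\Theta$ is compact and convex.
- C2. Let $\mathcal M$ be a compact interval containing every $x^\top b+u$ with $x\in\mathcal X$, $b\in\Theta$ and $|u|\le L$. The functions $F$ and $V$ have three continuous derivatives, $F'>0$ on $\mathcal M$, and $V>0$ on $F(\mathcal M)$.
- C3. $M''>0$ on $F(\mathcal M)$.

The others concern only the law $P_0\in\mathcal P(\beta_0)$ at which the size of a set is evaluated. Its conditional mean is denoted by $\mu_0$.

- C4. $\beta_0$ is interior to $\Theta$, $\sup|\psi_0|<L$, and the law of $z$ has no atoms. The density $p$ exists and takes values in $[\varepsilon+\delta,1/\delta]$. Moreover, $E(y^6|x,z)\le K-\delta$, and the conditional covariance matrix $\Omega$ of $(y,y^2)$ has eigenvalues at least $\delta$.
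- C5. $\mathrm{Var}(y|x,z)=\sigma^2V(\mu_0)$.
- C6. $\rho_n=o_p(n^{-1/4})$ and $\|\hat p-p\|_2+\|\hat\kappa-\kappa_0\|_2=o_p(1)$, where $\kappa_0=E[S(\mu_0)^2|x,z]$.

**Remark 2** Condition C3 holds for the normal, Poisson, gamma and negative binomial variance functions, and for binomial proportions with at least two trials. It fails for binary outcomes, where $M(\mu)=\mu$. Condition C6 asks for no rate of convergence of $\hat p$ or $\hat\kappa$. For small $\delta$, histograms on slowly refined partitions, projected onto the ranges in Step 1, are sufficient. Conditions C4–C6 are not needed for coverage.

### 3.2 Efficient score and information bound

Let $\Delta_0=F'(x^\top\beta_0+\psi_0)$, $w_0=M''(\mu_0)\Delta_0^2/2$ and $S_0=S(\mu_0)$. The efficient score for a displacement $n^{-1/4}h$ turns out to be $w_0\tau_h^2S_0/\kappa_0$. Its variance is

$$J(h)=E\big[w_0^2\tau_h^4/\kappa_0\big].\tag{10}$$

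This is a quartic form, positive for $h\ne0$ under C1–C5.

**Theorem 1** (Information bound) *Suppose C1–C5 hold. Every honest sequence $\mathcal C_n$ satisfies*

$$\liminf_nP_0(\beta_0+n^{-1/4}h\in\mathcal C_n)\ge\Phi\big(z_\alpha-J(h)^{1/2}\big),\qquad h\in\mathbb R^d,\tag{11}$$

*and consequently*

$$\liminf_nn^{d/4}E_0\,\mathrm{vol}(\mathcal C_n)\ge\int\Phi\big(z_\alpha-J(h)^{1/2}\big)\,dh.\tag{12}$$

*The bounds persist if (4) is required only for laws with variance exactly $\sigma^2V(\mu)$. Suppose further that, under $P_0$, the outcome follows a natural exponential family with this variance function, whose open mean domain contains $F(\mathcal M)$. Then they persist if (4) is required only for outcomes from that family.*

**Corollary 1** *Suppose C1–C5 hold. If a sequence of sets lies within $o_p(n^{-1/4})$ of $\beta_0$ under $P_0$, as a root-$n$ Wald region does, then its smallest coverage probability over the model tends to zero.*

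### 3.3 Asymptotic results

For a set $\mathcal C$, write $\mathrm{rad}(\mathcal C)=\sup_{b\in\mathcal C}\|b-\beta_0\|$, with $\mathrm{rad}(\emptyset)=0$.

**Theorem 2** (Coverage) *Suppose C1 and C2 hold. If $M$ is convex on $F(\mathcal M)$, then $\mathcal C_n^0$ is honest. If C3 holds, then $\mathcal C_n^*$ is honest. Both statements remain true with $\mathcal P^+(b)$ in place of $\mathcal P(b)$.*

**Theorem 3** (Consistency and rate of convergence) *Suppose C1 and C2 hold, and let $P_0\in\mathcal P(\beta_0)$.*

(a) *If $M$ is strictly convex on $F(\mathcal M)$ and C5 holds, then $\mathrm{rad}(\mathcal C_n^0)=o_p(1)$.*

(b) *If C3 holds, then for a constant $C$,*
$$\mathrm{rad}(\mathcal C_n^0)\le C\big[E\{\mathrm{Var}(y|x,z)-\sigma^2V(\mu_0)\}\big]^{1/2}+O_p(n^{-1/4}+\rho_n).$$

(c) *Let C4 hold. Suppose that $\mathrm{Var}(y|x,z)-\sigma^2V(\mu_0)$ is bounded away from zero, or that $M$ is concave on an open interval containing the closure of the range of $\mu_0$. Then there is a neighborhood of $\beta_0$ such that $\liminf_nP_0(b\in\mathcal C_n)\ge1-\alpha$ for every $b$ in it and every honest sequence $\mathcal C_n$.*

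**Remark 3** With $\sigma^2=0$, part (c) shows that honest sets cannot shrink when only the mean is specified. A twice continuously differentiable $M$ that is not strictly convex is concave on some interval. Thus (c) also shows why strict convexity is needed in (a).

**Theorem 4** (Efficiency) *Suppose C1–C6 hold. Then $\mathrm{rad}(\mathcal C_n^*)=O_p(n^{-1/4})$, and for every $h\ne0$,*

$$P_0(\beta_0+n^{-1/4}h\in\mathcal C_n^*)\to\Phi\big(z_\alpha-J(h)^{1/2}\big).$$

*If $d=1$, then $n^{1/4}\mathrm{vol}(\mathcal C_n^*)$ converges in distribution to $2J(1)^{-1/4}(Z+z_\alpha)_+^{1/2}$, where $Z$ is standard normal. The mean of this limit is the right side of (12).*

## 4 Unknown dispersion

We now take the model that Lu (2017) fitted to the crab data, with $F=\exp$, $V(\mu)=\mu$ and unknown $\sigma^2$. In this section $\mathcal P(b)$ consists of the laws satisfying (2) and (3) whose variance equals $\sigma^2\mu$ for some $\sigma^2$ in a fixed compact interval $\Sigma\subset(0,\infty)$. Honesty and $\mathcal P^+(b)$ refer to this model. Conditions C5 and C6, and the definitions of $S_0$ and $J$, use the true dispersion $\sigma_0^2$, which is assumed interior to $\Sigma$.

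Hidden heterogeneity can now be mistaken for dispersion. Whether this is possible depends on

$$\mathcal K=\big\{u\in\mathbb R^d:\ p(x|z)e^{x^\top u}\ge\varepsilon E(e^{x^\top u}|z)\ \text{a.s.}\big\},$$

the set of exponential tilts of the design that preserve (3). Under C4 it is closed and convex, and has the origin in its interior.

For $(b,\sigma^2)\in\Theta\times\Sigma$, put

$$U_1=ye^{-x^\top b-\hat\psi},\qquad U_2=(y^2-\sigma^2y)e^{-2x^\top b-2\hat\psi},\qquad\hat\gamma=\hat R^{-1}e^{x^\top(\hat\beta-b)}.$$

For a bounded function $A\ge0$, define

$$\phi[A]=(T^{-1}A)U_2-2T^{-1}(A\hat\gamma)U_1+T^{-1}(A\hat\gamma^2).$$

With $k_-=\max(-k,0)$, let

$$\phi_1=\phi[1],\qquad\phi_2=\phi\big[(\hat R^{-1}e^{x^\top(\hat\beta-2b)})_-\big],\qquad\phi_3=T^{-1}(\hat\gamma_-)U_1.$$

Let $\mathcal D_n$ be the set of $b\in\Theta$ for which some $\sigma^2\in\Sigma$ gives $Z_n(\phi_j)\ge-z_{\alpha/3}$ for $j=1,2,3$. Finally, define

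$$J^*(h)=\inf_{v,\vartheta}E\big[\mu_0^4(\tau_h^2+Rv-\vartheta/\mu_0)^2/\kappa_0\big],$$

where $\vartheta\in\mathbb R$ and $v\ge0$ is bounded and measurable.

**Theorem 5** (Unknown dispersion) *Under C1, $\mathcal D_n$ is honest, also over $\mathcal P^+(b)$. Suppose in addition that C4–C6 hold.*

(a) *If $-\beta_0$ is interior to $\mathcal K$, the conclusion of Theorem 3(c) holds.*

(b) *If $-\beta_0\notin\mathcal K$, then $\mathrm{rad}(\mathcal D_n\cap B)=O_p(n^{-1/4})$ for a fixed neighborhood $B$ of $\beta_0$. If $\beta_0\notin2\mathcal K-\mathcal K$, one may take $B=\Theta$.*

(c) *If $-\beta_0\notin\mathcal K$ and $h\ne0$, then $0<J^*(h)\le J(h)$, and*
$$\inf_{\text{honest }(\mathcal C_n)}\ \liminf_nP_0(\beta_0+n^{-1/4}h\in\mathcal C_n)=\Phi\big(z_\alpha-J^*(h)^{1/2}\big).$$

**Remark 4** First moments give only the restriction $\beta_0-b\in\mathcal K$, a bound of the kind due to Cornfield et al. (1959). Part (b) reduces this region to a point when the effect is large enough. The boundary case $-\beta_0\in\partial\mathcal K$ is not covered. In contrast to Theorem 4, the sets that approach the infimum in (c) use a weight depending on $P_0$ and $h$.

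## 5 An example

Let $x$ be binary and $\nu$ uniform. Suppose that, under $P_0$, $\Pr(x=1|z)=1/2$ and $y$ is Poisson with log link. Then $w_0=\mu_0^2$, $\kappa_0=2\mu_0^2$, and

$$\tau_1^2=\frac{\varepsilon(2-\varepsilon)}{4(1-\varepsilon)^2},\qquad J(h)=\tfrac12h^4\tau_1^4E\mu_0^2.$$

Take $n=1000$, $\mu_0\equiv10$ and $\alpha=0.05$. Allow the probability of $x=1$ given all covariates, measured or not, to range over $[0.1,0.9]$, so that $\varepsilon=0.2$. The Wald interval has half-length $0.04$ and is not honest. The bound from first moments has half-length $\log9=2.20$. The limit in Theorem 4 gives a median half-length of $0.23$. These figures come from the asymptotic formulas and not from simulation.

For the same design, $\mathcal K=[-\log\Gamma,\log\Gamma]$ with $\Gamma=(2-\varepsilon)/\varepsilon$. If the dispersion is unknown and the probability of $x=1$ lies in $[0.4,0.6]$, the threshold in Theorem 5 is $e^{|\beta_0|}=1.5$. The whole of $\mathcal D_n$ shrinks to $\beta_0$ when $e^{|\beta_0|}>1.5^3$.

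## 6 Proofs of asymptotic results

### 6.1 Notations and technical lemmas

The letters $c$ and $C$ denote positive constants whose values may change. Expectations of estimated functions are conditional on the pilot sample. Write $\mathbb G_n=\sqrt{n_1}(\mathbb P_n-P)$ and $\langle k\rangle=E\int k\,dG_z$.

Under C4, the measures $\nu$, $G_z$ and $p\,d\nu$ have bounded densities with respect to one another. The operators $T^{-1}$, $R^{-1}$ and $\hat R^{-1}$ are bounded in the supremum norm and preserve constants. From (6) and (7),

$$\|(\hat R^{-1}-R^{-1})k\|_2\le C\|k\|_\infty\|\hat p-p\|_2,\qquad c\|h\|^2\le\tau_h^2\le C\|h\|^2.\tag{13}$$

The last two inequalities always hold for $\hat\tau_h^2$. Hence, under C3, $c\le a\le C$ and $|\lambda|\le C\|t\|$. Conditioning first on $x$ and then on $s$ gives

$$E[(T^{-1}A)k]=\langle A\,R^{-1}k\rangle.\tag{14}$$

Every function $\phi$ used above is bounded by $C(1+y^2)$. It is also Lipschitz, with constant $C(1+y^2)$, in its parameter $b$, $(b,e)$ or $(b,\sigma^2)$. For such a family, Example 19.7 and Corollary 19.35 of van der Vaart (1998) give

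$$\sup_\theta|\mathbb G_n\phi_\theta|=O_p(1),\qquad E\sup_{\|\theta-\theta'\|\le\eta}|\mathbb G_n(\phi_\theta-\phi_{\theta'})|\le C\eta\tag{15}$$

for each fixed $\theta'$. The denominator of $Z_n(\phi_\theta)$ is $O_p(1)$ uniformly in $\theta$.

**Lemma 1** *Under C1 and C2, $\rho_n=o_p(1)$ at every $P_0\in\mathcal P(\beta_0)$. If $\psi_0$ has Hölder exponent above $1/2$, then $\rho_n=o_p(n^{-1/4})$.*

**Lemma 2** *Uniformly over $P$ and $\phi$ with $Py^6\le K$, $|\phi|\le C(1+y^2)$ and $P\phi\ge0$,*
$$P\{Z_n(\phi)<-z_\alpha\}\le\alpha+o(1),\qquad P\{Z_n(\phi)<-\log n\}=o(1).$$

**Lemma 3** *If $Q\in\mathcal P^+(b)$ and $z$ has no atoms under $Q$, then $Q^n(\mathcal E)\ge\inf_{P\in\mathcal P(b)}P^n(\mathcal E)$ for every event $\mathcal E$. The infimum may be restricted to laws whose conditional outcome distributions are among those of $y$ given $(x,z,z')$ under $Q$.*

For the next lemma, let $(s,x,z)$ have the joint law determined by $P_0$, and let $\zeta$ be an independent random sign. Put $Y=(y,y^2)^\top$. Let $k_N$ be $Y1\{|y|\le N\}$ minus its conditional mean given $(x,z)$, and let $\Omega_N=E_0(Yk_N^\top|x,z)$.

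**Lemma 4** *Suppose C1, C2 and C4 hold.*

(a) *Let $t\in\mathbb R^d$, let $j(x,z)$ and $v(s,z)\ge0$ be bounded, and put $\eta=\|t\|+\|j\|_\infty^{1/2}+\|v\|_\infty^{1/2}$. If $\eta$ is small, there is a function $g(s,z)=g_t+O(\eta^2)$ such that*
$$\mu=F\{x^\top(\beta_0+t)+\psi_0+g+\zeta\sqrt v\}$$
*satisfies $E(\mu|x,z)=\mu_0+j$ and, uniformly,*
$$E[M(\mu)|x,z]=M(\mu_0)+M'(\mu_0)j+w_0(\tau_t^2+Rv)+O(\eta^3).$$

(b) *Fix a large $N$. Let $\mathbf m$ be a function of $(x,z,s,\zeta)$ that is uniformly close enough to $E_0(Y|x,z)$. There is a conditional law of $y$ given $(x,z,s,\zeta)$ under which $Y$ has mean $\mathbf m$ and $y^6$ has mean at most $K$. The resulting law $Q$ of $(y,x,z)$ satisfies*
$$dQ/dP_0=1+k_N^\top\Omega_N^{-1}\{E(\mathbf m|x,z)-E_0(Y|x,z)\}.\tag{16}$$

**Lemma 5** *Under C1–C6, uniformly in $b\in\Theta$ and with $t=b-\hat\beta$, we have $|H_*|\le C\|t\|^2$ and*
$$\big|P_0\phi_b+E(a\tau_t^2)\big|\le C(\|t\|^3+\|t\|\rho_n+\rho_n^2)+\|t\|^2o_p(1).$$

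**Remark 5** Given $(s,\zeta,z)$, the law of $x$ is $\varepsilon\nu$ plus a mass $1-\varepsilon$ at $s$, so (3) holds. The pair $(s,\zeta)$ can be generated from $z$ and a uniform $z'$. Lemma 4 therefore produces laws in $\mathcal P^+(\beta_0+t)$ whenever $\mathbf m$ obeys (2). Lemma 3 transfers coverage to them, by a sampling argument of a familiar type (Robins and Ritov 1997; Barber 2020).

### 6.2 Proof of Lemma 1

Let $a_n$ be the $L_2$-distance from $\psi_0$ to the constrained spline class. Approximating $\psi_0$ by a continuous function, and using values of that function as coefficients, shows that $a_n\to0$. For Hölder exponent $\varsigma\le1$, the same construction gives $a_n=O(q_n^{-\varsigma})$.

Write $\theta=x^\top\beta+\psi$, and let $\theta_n$ correspond to $\beta_0$ and the best spline approximation. Let $l_\theta$ be the negative quasi-likelihood of one observation. Then

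$$P_0(l_\theta-l_{\theta_0})=E\int_{\mu_0}^{F(\theta)}\frac{m-\mu_0}{V(m)}\,dm$$

lies between two positive multiples of $\|\theta-\theta_0\|_2^2$. Hence $P_0(l_\theta-l_{\theta_n})\ge c\|\theta-\theta_n\|_2^2-Ca_n^2$.

The loss is Lipschitz in $\theta$ with constant $C(1+|y|)$. By symmetrization and contraction, the expected modulus of its empirical process over $\|\theta-\theta_n\|_2\le\eta$ is at most

$$CE\sup\Big|n_0^{-1/2}\sum_i\zeta_i(1+|y_i|)(\theta-\theta_n)(x_i,z_i)\Big|\le C\eta\sqrt{q_n}.$$

The last step expands $\theta-\theta_n$ in an orthonormal basis of the sieve. Peeling (van der Vaart and Wellner 1996, Theorem 3.4.1) gives $\|\hat\theta-\theta_0\|_2=O_p(a_n+\sqrt{q_n/n_0})$. Finally, (3) gives

$$\|\hat\theta-\theta_0\|_2^2\ge E\,\mathrm{Var}\{x^\top(\hat\beta-\beta_0)|z\}\ge c\|\hat\beta-\beta_0\|^2,$$

so $\rho_n$ has the same order. Since $q_n/n_0=o(n^{-1/2})$, both claims follow. □

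### 6.3 Proof of Lemma 2

Let $\varsigma^2=\mathrm{Var}_P\phi$. Since $P|\phi|^3\le C$, the von Bahr–Esseen inequality shows that the sample variance is $\varsigma^2+O_p(n^{-1/3})$ uniformly. With probability tending to one, the denominator of $Z_n$ is therefore at least $\max\{\varsigma,(\log n)^{-1/2}\}$. The numerator is at least $\mathbb G_n\phi$.

If $\varsigma\le1/\log n$, Chebyshev's inequality makes the first probability $o(1)$. Otherwise the Berry–Esseen theorem bounds it by $\alpha+O(n^{-1/2}\log^3n)+o(1)$. The second claim follows from Chebyshev's inequality. □

### 6.4 Proof of Lemma 3

Partition $[0,1]$ into $N$ sets of probability $1/N$, and draw independent uniform variables $u_1,\dots,u_N$. Define $P_u$ by keeping the law of $z$ and using, on the $i$th set, the conditional law of $(y,x)$ given $z$ and $z'=u_i$. Almost surely, $P_u\in\mathcal P(b)$.

Given values $z_1,\dots,z_n$ in distinct sets, the mixture $EP_u^n$ and $Q^n$ have the same conditional law. Their total variation distance is thus at most $n^2/N$. Let $N\to\infty$. □

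### 6.5 Proof of Lemma 4

Put $\xi=x^\top t+g+\zeta\sqrt v$ and

$$\Lambda(g)=\Delta_0^{-1}E\big[F(x^\top\beta_0+\psi_0+\xi)-\mu_0-\Delta_0\xi\,\big|\,x,z\big].$$

The equation $E(\mu|x,z)=\mu_0+j$ is equivalent to

$$g=g_t+R^{-1}\{j/\Delta_0-\Lambda(g)\}.$$

On the ball $\|g-g_t\|_\infty\le\eta$, the map $\Lambda$ is bounded by $C\eta^2$ and has Lipschitz constant $C\eta$. For small $\eta$, the contraction principle gives a solution with $g-g_t=O(\eta^2)$. The parameters stay in $\Theta$ and $[-L,L]$ by C4. Moreover, $D(\mu,\mu_0)=w_0\xi^2+O(\eta^3)$ and $E(\xi^2|x,z)=\tau_t^2+Rv+O(\eta^3)$. This proves (a).

The sixth moment bound gives $\Omega_N\to\Omega$ uniformly, so $\Omega_N^{-1}$ is bounded for large $N$. Multiply the conditional law of $y$ under $P_0$ by

$$1+k_N^\top\Omega_N^{-1}\{\mathbf m-E_0(Y|x,z)\}.\tag{17}$$

This factor has conditional mean one and is uniformly close to one. It therefore defines a law with sixth moment at most $K$, under which $Y$ has mean $\mathbf m$. Averaging over $(s,\zeta)$ given $(x,z)$ yields (16). □

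### 6.6 Proof of Lemma 5

Write $g=u-\hat\psi(z)$ and $\xi=x^\top t+g$. The quadratic approximation of $H_u$ is $\tilde H_g=a\xi^2+\lambda\xi$. By the choice of $\lambda$,

$$\frac\partial{\partial g}T\tilde H_g=2(Ta)(g-\hat g_t).$$

So $T\tilde H_g$ is minimized at $g=\hat g_t(s,z)$. Denote the minimum by $\tilde H_*$.

By C2 and C3, both $TH_u$ and $T\tilde H_g$ are at least $cg^2-C\|t\|^2$, and both are $O(\|t\|^2)$ at $g=0$. Hence both minima are $O(\|t\|^2)$ and are attained where $|g|\le C\|t\|$. In that range the two functions differ by at most $C\|t\|^3$.

It follows that $|H_*-\tilde H_*|\le C\|t\|^3$ whenever $|\hat\psi+\hat g_t|\le L$. By C4 and Chebyshev's inequality, the remaining set of $(s,z)$ has probability at most $C(\rho_n^2+\|t\|^2)$. Thus

$$|\langle H_*\rangle-\langle\tilde H_*\rangle|\le C(\|t\|^3+\rho_n^2).$$

Next, $\langle\tilde H_*\rangle=E(a\hat\xi^2+\lambda\hat\xi)$ with $\hat\xi=x^\top t+\hat g_t(s,z)$. By (13), replacing $\hat g_t$ by $g_t$ changes this by $\|t\|^2o_p(1)$. Given $(x,z)$, the variable $x^\top t+g_t(s,z)$ has mean zero and variance $\tau_t^2$. Therefore

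$$\langle\tilde H_*\rangle=E(a\tau_t^2)+\|t\|^2o_p(1).$$

Finally, (1), (5) and C5 give

$$P_0\phi_b=E\big[aD(\mu_0,\hat\mu)/\hat w+\lambda(\mu_0-\hat\mu)/\hat\Delta\big]-\langle H_*\rangle.$$

The first term is $O(\rho_n^2+\|t\|\rho_n)$. □

### 6.7 Proof of information bound

We allow a bounded $v\ge0$ and $\vartheta\in\mathbb R$ for later use. For Theorem 1 both are zero. Put $b_n=\beta_0+n^{-1/4}h$ and

$$\chi=w_0(\tau_h^2+Rv)-\vartheta V(\mu_0).$$

Apply Lemma 4(a) with $t=n^{-1/4}h$, with $n^{-1/2}v$ in place of $v$, and with

$$j=n^{-1/2}\chi\,\mathrm{Cov}(y,S_0|x,z)/\kappa_0.$$

Then apply Lemma 4(b) with $\mathbf m=(\mu,\,M(\mu)-n^{-1/2}\vartheta V(\mu))^\top$. This gives $Q_n\in\mathcal P^+(b_n)$, with conditional variance exactly $(\sigma^2-n^{-1/2}\vartheta)V(\mu)$.

Let $\mathbf n=(-M'(\mu_0),1)^\top$. Then $S_0=\mathbf n^\top\{Y-E_0(Y|x,z)\}$ and $\kappa_0=\mathbf n^\top\Omega\mathbf n$. Lemma 4(a) gives

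$$E(\mathbf m|x,z)-E_0(Y|x,z)=n^{-1/2}(\chi/\kappa_0)\Omega\mathbf n+O(n^{-3/4}).$$

To check this, compare the first coordinates and the inner products with $\mathbf n$. By (16), uniformly,

$$dQ_n/dP_0=1+n^{-1/2}\dot l_N+O(n^{-3/4}),\qquad\dot l_N=(\chi/\kappa_0)k_N^\top\Omega_N^{-1}\Omega\mathbf n.$$

Both $\dot l_N$ and the remainder have mean zero. Under $P_0$, the log-likelihood ratio of the sample therefore converges to a normal law with mean $-J_N/2$ and variance $J_N=P_0\dot l_N^2$.

Honesty and Lemma 3 give $\liminf Q_n^n(b_n\in\mathcal C_n)\ge1-\alpha$. The Neyman–Pearson lemma and Le Cam's third lemma then give $\liminf P_0(b_n\in\mathcal C_n)\ge\Phi(z_\alpha-J_N^{1/2})$. As $N\to\infty$, $\dot l_N\to\chi S_0/\kappa_0$ in $L_2(P_0)$. Hence

$$\liminf_nP_0(b_n\in\mathcal C_n)\ge\Phi\big(z_\alpha-\{E(\chi^2/\kappa_0)\}^{1/2}\big).\tag{18}$$

This proves (11), using only laws with the exact variance. Bound (12) follows from Fatou's lemma and the identity $E_0\mathrm{vol}(\mathcal C_n)=\int P_0(b\in\mathcal C_n)\,db$ of Pratt (1961).

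For the exponential family, write $V_0=\sigma^2V(\mu_0)$. The first two derivatives in $\mu$ of its likelihood ratio at $\mu_0$ are $(y-\mu_0)/V_0$ and $S_0/V_0^2$. The third is uniformly bounded in $L_2$ for $\mu$ near $\mu_0$. Differentiating the first two moments twice gives $\mathrm{Cov}(y,S_0|x,z)=0$ and $\kappa_0=V_0^2M''(\mu_0)$, so $j=0$. In place of (17), use the member of the family with mean $\mu$. Its sixth moment is at most $K$ for large $n$. Taylor's formula gives, in $L_2(P_0)$,

$$dQ_n/dP_0=1+n^{-1/2}w_0\tau_h^2S_0/\kappa_0+O(n^{-3/4}),$$

and the same argument applies.

For Corollary 1, take $h\ne0$. Then $P_0(b_n\in\mathcal C_n)\to0$, so $Q_n^n(b_n\in\mathcal C_n)\to0$ by contiguity. Now apply Lemma 3. □

**Remark 6** These lower bounds also hold when (4) is required only for infinitely differentiable $\psi$, with no bound on the derivatives, as long as $K$ admits the two-point laws $\mu\pm\sigma V(\mu)^{1/2}$. Indeed, approximate the function $\psi$ of each $P_u$ in probability by smooth functions. Use the correspondingly perturbed factor (17) where the approximation is close, and the two-point law elsewhere. In the exponential family, simply change the mean. The resulting laws converge to $P_u$ in total variation.

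### 6.8 Proof of coverage

Let $P\in\mathcal P(b)$. By (1), (3) and $D\ge0$,

$$E(\hat S|z)\ge E[D(\mu,\hat\mu)|z]\ge\varepsilon\int D(\mu,\hat\mu)\,d\nu,$$

so $P\phi_b^0\ge0$. Since $a/\hat w>0$, (1) also gives $E(\phi_b|x,z)\ge H_{\psi(z)}-T^{-1}H_*$. By (5),

$$E(\phi_b|z)\ge\int(TH_{\psi(z)}-H_*)\,dG_z\ge0.$$

Both inequalities hold for every value of the pilot estimates. They also hold in $\mathcal P^+(b)$, on conditioning on $(z,z')$. Lemma 2 proves Theorem 2. □

### 6.9 Proof of consistency and rate of convergence

Let $\pi(\eta)$ be the minimum of

$$\varepsilon\int D\{F(x^\top b+u),F(x^\top b'+u')\}\,d\nu$$

over $b,b'\in\Theta$ with $\|b-b'\|\ge\eta$ and $|u|,|u'|\le L$. Strict convexity, C1 and compactness give $\pi(\eta)>0$ for $\eta>0$. Under C3, $\pi(\eta)\ge c\eta^2$. By (8) and (1), uniformly in $b\in\mathcal C_n^0$,

$$\begin{aligned}\pi(\|b-\hat\beta\|)&\le\mathbb P_n\hat S+O_p(n^{-1/2})\\&\le E\{\mathrm{Var}(y|x,z)-\sigma^2V(\mu_0)\}+C\rho_n^2+O_p(n^{-1/2}).\end{aligned}\tag{19}$$

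Together with Lemma 1, this proves parts (a) and (b) of Theorem 3.

For (c), apply Lemma 4 with small $t$, with $j=v=0$, and with

$$\mathbf m=\big(\mu,\ M(\mu)+\{E_0(y^2|x,z)-E[M(\mu)|x,z]\}\big)^\top.$$

The term in braces is nonnegative. In the first case this holds because $E[M(\mu)|x,z]=M(\mu_0)+O(\|t\|^2)$, and in the second it is Jensen's inequality. Also $\mathbf m=E_0(Y|x,z)+O(\|t\|)$, and (16) gives $Q=P_0$. Hence $P_0\in\mathcal P^+(\beta_0+t)$, and Lemma 3 applies. □

### 6.10 Proof of efficiency

The argument for (19), with threshold $\log n$, shows that $t=b-\hat\beta$ is $o_p(1)$ uniformly over $b\in\mathcal C_n^*$. On this set, (15) gives $P_0\phi_b\ge-O_p(n^{-1/2})$. Lemma 5 gives $P_0\phi_b\le-c\|t\|^2+C\rho_n^2$ with probability tending to one. Thus $\mathrm{rad}(\mathcal C_n^*)=O_p(n^{-1/4})$.

Let $b=\beta_0+n^{-1/4}h$ with $h\ne0$. Then $n^{1/4}t\to h$ in probability. By C6 and Lemma 5, in probability,

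$$\Big\|\phi_b-\frac{w_0\tau_h^2S_0}{\kappa_0\|h\|^2}\Big\|_2\to0,\qquad\sqrt n\,P_0\phi_b\to-\frac{J(h)}{\|h\|^2}.$$

The limiting function has mean zero and variance $J(h)/\|h\|^4$. Hence $Z_n(\phi_b)$ converges in distribution to $N(-J(h)^{1/2},1)$. Also $\sqrt n\,\mathbb P_n\phi_b^0=O_p(1)$ uniformly for bounded $h$, so the constraint on $Z_n(\phi_b^0)$ holds with probability tending to one. This gives the limiting probability.

If $d=1$, then $a$ does not depend on $b$. By (15) and Lemma 5, uniformly for bounded $h$,

$$Z_n(\phi_b)=Z_n(\phi_{\hat\beta})-h^2J(1)^{1/2}+o_p(1),$$

and $Z_n(\phi_{\hat\beta})$ is asymptotically standard normal. With the bound on the radius, this gives the limit of the length. Its mean is obtained by Fubini's theorem. □

### 6.11 Proof of Theorem 5

*Coverage.* At a law with parameters $(b,\psi,\sigma^2)$, put $W=e^{\psi-\hat\psi}$. Then $E(U_i|x,z)=W^i$ for $i=1,2$. By (5),

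$$E(\phi[A]|z)=\int A(W-\hat\gamma)^2dG_z\ge0,\qquad E(\phi_3|z)=W\int\hat\gamma_-\,dG_z\ge0.$$

The same holds given $(z,z')$. Lemma 2 and Bonferroni's inequality prove honesty.

*Notation.* From now on put $t=b-\beta_0$, $\theta=\sigma_0^2-\sigma^2$ and $f=e^{-x^\top t}$, and define

$$\gamma=R^{-1}f,\qquad j_b=R^{-1}(f^2/\mu_0),\qquad q_b=\gamma^2-R^{-1}(f^2).$$

A calculation from (6) gives

$$q_b=r\left[\frac{\{f-E(f|z)\}^2}{(1-r)^2}+\frac{\mathrm{Var}(f|z)}{1-r}\right],\qquad c\|t\|^2\le q_b\le C\|t\|^2.\tag{20}$$

Note that $f^2/\mu_0=e^{x^\top(\beta_0-2b)-\psi_0}$. By (6), $j_b\ge0$ almost surely if and only if $\beta_0-2b\in\mathcal K$. Likewise, $\gamma\ge0$ almost surely if and only if $\beta_0-b\in\mathcal K$.

*Part (a).* The function

$$u\mapsto\operatorname{ess\,sup}\,\log\{rE(e^{x^\top u}|z)e^{-x^\top u}\}$$

is finite, convex and negative at zero, and it is nonpositive exactly on $\mathcal K$. It is therefore negative on the interior of $\mathcal K$. So $j_b\ge c$ for $b$ near $\beta_0$.

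By (20), we can choose $\theta=C\|t\|^2$ such that $v=\theta j_b-q_b\ge0$. Put $W=\gamma+\zeta\sqrt v$, evaluated at $(s,z)$. Then $W=1+O(\|t\|)$, and

$$E(W|x,z)=f,\qquad E(W^2|x,z)=f^2(1+\theta/\mu_0).$$

Take $\psi=\psi_0+\log W$, so that $\mu=\mu_0W/f$, and let $\mathbf m=(\mu,\mu^2+\sigma^2\mu)^\top$. The conditional mean of $\mathbf m$ is $(\mu_0,\mu_0^2+\sigma_0^2\mu_0)^\top$. By Lemma 4(b), $P_0\in\mathcal P^+(b)$ for small $t$. Lemma 3 proves (a).

*Part (b).* Let $W_0=e^{\psi_0-\hat\psi}$. Under $P_0$, the conditional means of $U_1$ and $U_2$ are $W_0f$ and $W_0^2f^2(1+\theta/\mu_0)$. By (14),

$$P_0\phi[A]=\langle A(W_0\gamma-\hat\gamma)^2\rangle+\langle AW_0^2(\theta j_b-q_b)\rangle.\tag{21}$$

By (13), applied to $f-1$, the first term is at most $C\rho_n^2+\|t\|^2o_p(1)$ uniformly in $b$.

Let $B\subset\Theta$ be a compact set on which $\beta_0-2b\notin\mathcal K$. The weight in $\phi_2$ converges in $L_2$ to $A_b=e^{\psi_0}(j_b)_-$, uniformly in $b$. By continuity, $\langle A_bj_b\rangle\le-c$ and $\langle A_b\rangle\ge c$ on $B$. For the weight in $\phi_1$, we have $\langle j_b\rangle=E(f^2/\mu_0)\ge c$. Use $\phi_1$ when $\theta\le0$ and $\phi_2$ when $\theta>0$. With probability tending to one, (20) and (21) then give

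$$\min(P_0\phi_1,P_0\phi_2)\le-c(|\theta|+\|t\|^2)+C\rho_n^2\quad\text{on }B\times\Sigma.$$

By (15), uniformly over the pairs in $B\times\Sigma$ that pass these two tests,

$$|\theta|+\|t\|^2=O_p(n^{-1/2}).\tag{22}$$

If $-\beta_0\notin\mathcal K$, a small closed ball about $\beta_0$ is such a set $B$.

Now let $\beta_0\notin2\mathcal K-\mathcal K$. No $b$ has both $\beta_0-b$ and $\beta_0-2b$ in $\mathcal K$. Hence $\Theta=B\cup B'$, where $B$ is as above and $B'$ is a compact set on which $\beta_0-b\notin\mathcal K$. Uniformly on $B'$,

$$P_0\phi_3=\langle\hat\gamma_-W_0\gamma\rangle\to-\langle\gamma_-^2\rangle\le-c$$

in probability. So $\mathcal D_n\cap B'$ is empty with probability tending to one.

*Part (c).* Here $w_0=\mu_0^2$. Optimizing (18) over $(v,\vartheta)$ gives the lower bound, and $v=\vartheta=0$ gives $J^*\le J$.

Call $A$ admissible if it is bounded and nonnegative and $\langle Aj_{\beta_0}\rangle=0$. Write $\tilde a=T^{-1}A$. The sum of $A_{\beta_0}$ and a suitable positive constant is admissible. For $b_n=\beta_0+n^{-1/4}h$, we have $Rq_{b_n}=\mathrm{Var}(\gamma|x,z)=n^{-1/2}\tau_h^2+O(n^{-3/4})$. Thus $\sqrt n\,q_{b_n}\to R^{-1}\tau_h^2$ uniformly, and the limit is at least $c\|h\|^2$ by (20). For the admissible function just described, (14) yields

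$$E[\tilde a(\tau_h^2+Rv-\vartheta/\mu_0)]\ge\langle AR^{-1}\tau_h^2\rangle>0$$

for all $(v,\vartheta)$. The Cauchy–Schwarz inequality shows that $J^*(h)>0$.

Given any nonzero admissible $A$, add to the definition of $\mathcal D_n$ a test based on $\phi[A]$ at level $\alpha'<\alpha$. Give each of the other three tests level $(\alpha-\alpha')/3$. The new set is honest. At $b_n$, only values of $\sigma^2$ satisfying (22) can be accepted. Uniformly over these values, (21) gives

$$\sqrt n\,P_0\phi[A]\to-E(\tilde a\tau_h^2),\qquad\|\phi[A]-\tilde aS_0/\mu_0^2\|_2\to0$$

in probability. Put $\omega=\mu_0^4/\kappa_0$. By (15), the probability of covering $b_n$ has upper limit at most

$$\Phi\Big(z_{\alpha'}-\frac{E(\tilde a\tau_h^2)}{\{E(\tilde a^2/\omega)\}^{1/2}}\Big).\tag{23}$$

It remains to choose $A$. In $L_2(\omega\,dP_0)$, let $k^*$ be the element of smallest norm in the closure of $\{\tau_h^2+Rv-\vartheta/\mu_0\}$, which is a translated convex cone. For $a^*=\omega k^*$, the projection theorem gives

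$$E(a^*Rv)\ge0\ \text{ for all }v\ge0,\qquad E(a^*/\mu_0)=0,\qquad E(a^*\tau_h^2)=E(a^{*2}/\omega)=J^*(h).$$

By (14), $A^*=Ta^*$ is nonnegative and $\langle A^*j_{\beta_0}\rangle=0$. Truncate $A^*$, and restore the last equality by adding a small nonnegative multiple of $1$ or of $A_{\beta_0}$. This gives admissible functions converging to $A^*$ in $L_2$, for which the ratio in (23) tends to $J^*(h)^{1/2}$. Letting $\alpha'\uparrow\alpha$ completes the proof. □
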